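\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The exact robustness margin of nonlinear PI control with superexponential gains to an ignored actuator lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar plant with unknown control direction and a nonlinearity in the sector $[\alpha_1,\alpha_2]$ is driven through an ignored first-order lag with time constant $\epsilon$. A nonlinear PI controller with integral weight $\lambda$ and a rapidly growing gain $\beta(z)\cos(z)$, $\beta\in\mathcal{K}_\infty$, is known to achieve global regulation if $\epsilon(\lambda+\alpha_2)<1$. We prove that $\epsilon\alpha_2<1$ suffices for every $\lambda>0$, under the weaker growth requirement $\beta(z+1)/\beta(z)\to\infty$. The result extends to time-varying nonlinearities and, under the corresponding speed condition, to minimum phase actuators of relative degree one and arbitrary order. Two converses are proved. No continuously differentiable gain can improve the bound $\epsilon\alpha_2<1$. Moreover, among continuously differentiable $\beta$ for which $\beta'/\beta$ has a limit, the whole range $\epsilon\alpha_2<1$ is attained exactly when that limit is infinite.
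\end{abstract}

\section{Introduction}
\label{intro}
Feedback design without knowledge of the sign of the input gain goes back to Nussbaum \cite{Nussbaum}. Its standard tool is a Nussbaum function (NF), that is, a continuous function whose mean value over $[0,\zeta]$ has upper limit $+\infty$ and lower limit $-\infty$ as $\zeta\to\infty$. Georgiou and Smith \cite{GS} showed that a fast parasitic lag can destabilize the classical Nussbaum controller. The nonlinear PI controller of Ortega, Astolfi and Barabanov \cite{Ortega}, \cite{AKO},
\begin{equation}\label{PI}
u_{nom}=\kappa(z)y,\qquad z=\frac12y^2+q,\qquad q(t)=\lambda\int_0^ty^2(s)ds\qquad(\lambda>0),
\end{equation}
behaves better in this respect.

The work closest to this note is that of Psillakis, who analyzed \eqref{PI} with a lag at the plant output \cite{Psensor} and with a lag at the plant input \cite{Pact}. The second of these papers concerns
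\begin{equation}\label{lag}
\dot y=f(y)+bu,\qquad \epsilon\dot u=u_{nom}-u,
\end{equation}
where $b\neq0$, $\epsilon>0$, $f(y)=\alpha(y)y$ and $\alpha_1\le\alpha(y)\le\alpha_2$. The gain is $\kappa(z)=\beta(z)\cos(z)$ with $\beta\in\mathcal K_\infty$.\footnote{That is, $\beta:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and onto.} Theorem 1 of \cite{Pact} gives global boundedness and regulation provided that
\begin{gather}
\epsilon(\lambda+\alpha_2)<1,\label{old1}\\
\lim_{z\to\infty}\Big[\frac{\beta(z+\theta)}{z}-c\beta(z)\Big]=+\infty\qquad\forall c,\theta>0.\label{old2}
\end{gather}
For linear $f$, any NF may be used under \eqref{old1} \cite[Corollary 1]{Pact}. We know of no later result that relaxes \eqref{old1} for this controller.

If $f(y)=\alpha y$, the static feedback $u_{nom}=ky$ yields the characteristic polynomial $\epsilon s^2+(1-\epsilon\alpha)s-\alpha-bk$. A stabilizing $k$ therefore exists exactly when $\epsilon\alpha<1$ (compare \cite[Remark 1]{Psensor}). Condition \eqref{old1} misses this bound by $\epsilon\lambda$. To choose $\lambda$ accordingly, the designer needs a positive lower bound on $1/\epsilon-\alpha_2$, which involves both the unknown plant and the ignored actuator.

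We show that no such knowledge is needed. In Section \ref{main} it is proved that \eqref{old1} and \eqref{old2} can be replaced by
\begin{equation}\label{new}
\epsilon\alpha_2<1,\qquad \lim_{z\to\infty}\frac{\beta(z+1)}{\beta(z)}=\infty .
\end{equation}
In particular, \emph{a single controller \eqref{PI}, with arbitrary $\lambda>0$, regulates every linear system \eqref{lag} that some static output feedback can stabilize}. The theorem is established for the larger class of plants and actuators described below. Section \ref{limits} shows that the first condition in \eqref{new} cannot be weakened for any $C^1$ gain, and that the result fails for every $C^1$ amplitude $\beta$ with $\limsup_{z\to\infty}\beta'/\beta<\infty$.

Two ideas are taken from \cite{Pact}: an energy made of a quadratic form and a primitive of $\kappa$, and the comparison of the gain on a stabilizing interval with its earlier values. Once $\epsilon(\lambda+\alpha_2)>1$, however, that energy is no longer dissipated, even for linear plants (see \eqref{VE} below). The new step is to let the energy grow and to estimate, in two different ways, how much $q$ must increase while it does.

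Rapidly growing NFs are also used for time-varying control coefficients \cite{Chen}. Universal stabilizers of other structures are known for linear minimum phase systems of relative degree at most two \cite{Morse} and for linear high-gain stabilizable systems \cite{IT}. Our subject is the robustness of the unmodified law \eqref{PI}.

\subsection{Nonlinear PI control: system class and energy inequality}
We consider the system
\begin{equation}\label{sys}
\begin{aligned}
\dot y&=f(t,y)+bu,\\
\dot u&=-\mu(t)u+hu_{nom}+d(t)y+C\xi,\\
\dot\xi&=A\xi+Bu+Dy.
\end{aligned}
\end{equation}
Here $y,u$ are scalar, $\xi$ has any finite dimension, $b,h$ are nonzero constants, $A,B,C,D$ are constant with $A$ Hurwitz, and $\mu,d$ are bounded and measurable. The function $f(t,y)=\alpha(t,y)y$ is measurable in $t$ and continuous in $y$, and
\begin{equation}\label{sector}
\alpha(t,y)\le\alpha_2,\qquad |\alpha(t,y)|\le\Theta(y^2/2)
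\end{equation}
for a constant $\alpha_2$ and a nondecreasing $\Theta:[0,\infty)\to[2,\infty)$. Sector-bounded nonlinearities correspond to constant $\Theta$. Solutions are understood in the Carath\'eodory sense and need not be unique.

System \eqref{lag} is the case $\mu=h=1/\epsilon$, $d=0$, with no $\xi$. More generally, every linear time-invariant minimum phase actuator of relative degree one has a minimal realization as in \eqref{sys}. In it $d=0$, $D=0$, and $\mu$ is the sum of the zeros minus the sum of the poles.

Suppose that $\alpha_2<\mu_0:=\inf_t\mu(t)$. Fix $p\in(\alpha_2,\mu_0)$ and a maximal solution of \eqref{PI}, \eqref{sys} on $[0,T)$, with $\kappa$ continuous. Define
\[
x:=bu+py,\qquad g:=-bh\kappa,\qquad G(\zeta):=\int_0^\zeta g(s)ds,\qquad \nu(t):=\mu(t)-p .
\]
Let $c(t):=p-\alpha(t,y(t))$ if $y(t)\ne0$, and $c(t):=p-\alpha_2$ otherwise. Then
\begin{equation}\label{normal}
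\dot y=x-cy,\qquad \dot x=-\nu x-g(z)y+e,
\end{equation}
where $e:=(\mu p-pc+bd)y+bC\xi$. Below, $K$ denotes positive constants that may change from line to line and may depend on the solution, but never on $t$ or on the index $k$ introduced later. Since $y^2/2\le z$, we have
\begin{equation}\label{cbounds}
\nu\ge\nu_0:=\mu_0-p>0,\qquad 0<c_0:=p-\alpha_2\le c\le K\Theta(z).
\end{equation}
The variable $\chi:=\xi-By/b$ satisfies
\begin{equation}\label{chi}
\dot\chi=A\chi+\big[D+AB/b-(p-c)B/b\big]y .
\end{equation}
The forcing term has norm at most $Kc|y|$, and $|e|\le K(c|y|+|\chi|)$. As $A$ is Hurwitz, \eqref{chi} has finite $\mathcal L_2$ gain. Hence there is a constant $K_0$ such that
\begin{equation}\label{m}
m(t):=K_0\Big(1+\int_0^tc^2y^2ds\Big)-\int_0^te^2ds\ge0\qquad\forall t\in[0,T).
\end{equation}

\begin{lemma}\label{energy}
Let $\phi\in C^1(\mathbb R)$ have a bounded derivative and satisfy $\phi(0)=0$. In the setting above, put
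\[
X:=x+\phi(y),\qquad W_\phi:=\frac12X^2+G(z)+\frac{m}{2\nu_0}.
\]
Then, with $K$ depending on $\phi$, almost everywhere on $[0,T)$,
\begin{equation}\label{Wdot}
\dot W_\phi\le\phi'(y)X^2+g(z)\big[(\lambda-c)y^2-y\phi(y)\big]+Kc^2y^2 .
\end{equation}
\end{lemma}
\begin{proof}
Equations \eqref{PI} and \eqref{normal} give
\[
\dot X=(\phi'-\nu)X-g(z)y+e+e_1,\qquad \dot z=yX+(\lambda-c)y^2-y\phi,
\]
where $e_1:=(\nu-\phi')\phi-\phi'cy$ satisfies $|e_1|\le Kc|y|$. The terms $g(z)yX$ cancel in $\dot W_\phi$, and
\[
-\nu X^2+X(e+e_1)\le\frac{e^2+e_1^2}{2\nu_0}.
\]
The claim follows from $\dot m=K_0c^2y^2-e^2$.
\end{proof}

\section{Nonlinear PI control: regulation for every integral weight}
\label{main}
We can now state the main result.

\begin{theorem}\label{T1}
Consider the closed loop \eqref{PI}, \eqref{sys}, \eqref{sector} with any $\lambda>0$. Assume that
\begin{description}
\item[(i)] $\alpha_2<\inf_t\mu(t)$;
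\item[(ii)] $\kappa(z)=\beta(z)\cos(z)$, where $\beta\in\mathcal K_\infty$ and
\begin{equation}\label{growth}
\lim_{z\to\infty}\frac{\log\big[\beta(z+1)/\beta(z)\big]}{\log\Theta(z+2)}=\infty .
\end{equation}
\end{description}
Then every maximal solution is defined and bounded on $[0,\infty)$, the signal $z$ has a finite limit, and $y$, $u$, $\xi$, $u_{nom}$ tend to zero.
\end{theorem}

\begin{remark}\label{R1}
For system \eqref{lag} with a sector-bounded $f$, conditions (i) and (ii) are exactly \eqref{new}. Property \eqref{old2} gives $\beta(z+1/N)\ge z\beta(z)$ for every integer $N\geq1$ and all large $z$, and so $\beta(z+1)\ge z^N\beta(z)$. Every gain allowed in \cite[Theorem 1]{Pact} therefore satisfies \eqref{growth}, even when $\Theta$ grows polynomially. The inclusion is strict for constant $\Theta$: the function $\beta(z)=z[\log(z+3)]^z$ has $\beta(z+1)/\beta(z)\sim\log z$ and violates \eqref{old2}.
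\end{remark}

\begin{proof}[Proof of Theorem \ref{T1}]
Fix a maximal solution on $[0,T)$. In Steps 1--4 we assume that $z$ is unbounded and derive a contradiction. Recall that $q$ is nondecreasing and $q\le z$.

\emph{Step 1: choice of levels and times.} Choose $\rho$, and then $\eta=1/n$ with an integer $n\ge4$, such that
\begin{equation}\label{rho}
\rho_0:=\max\{0,1-c_0/\lambda\}<\rho<1,\qquad 12\eta\le1/\rho-1 .
\end{equation}
Put $\gamma:=|bh|$ and $s_k:=2\pi k+\pi-(\pi/2)\,\mathrm{sgn}(bh)$, so that
\begin{equation}\label{sin}
g(s_k+r)=\gamma\beta(s_k+r)\sin r .
\end{equation}
Write $\bar s_k:=s_k+3/2$. Since $3/2<\pi/2$, the function $g$ is nonnegative and increasing on $[s_k,\bar s_k]$. The function $G$ is strictly increasing on $[s_k,s_k+\pi]$. The second mean value theorem for integrals gives
\begin{equation}\label{Gbound}
|G(\zeta)|\le2\gamma\beta(\zeta)\qquad\forall\zeta\ge0 .
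\end{equation}
Splitting $[s_k,s_k+1]$ into $n$ equal parts, we find $\sigma_k\in[s_k,s_k+1-\eta]$ with
\[
\frac{\beta(\sigma_k+\eta)}{\beta(\sigma_k)}\ge\Big(\frac{\beta(s_k+1)}{\beta(s_k)}\Big)^{\eta}.
\]
Define
\[
M_k:=\gamma\,\Theta(s_k+2)^2\beta(\sigma_k),\qquad R_k:=\frac{\gamma\beta(\sigma_k+\eta)\sin\eta}{M_k}.
\]
Condition \eqref{growth} and $\Theta\ge2$ imply $R_k\to\infty$. They also imply $\beta(z+1)\ge2\beta(z)$ for large $z$, so $M_k/s_k\to\infty$. From \eqref{sin} and \eqref{Gbound},
\begin{equation}\label{glow}
G\ge-2M_k\ \text{ on }[0,\bar s_k],\qquad g\ge R_kM_k\ \text{ on }[\sigma_k+\eta,\bar s_k].
\end{equation}
Since $\sigma_k+2\eta\le\bar s_k-1/4$, it follows that
\begin{equation}\label{Glow}
G(\sigma_k+2\eta)\ge(\eta R_k-2)M_k .
\end{equation}

Let $W$ be the function of Lemma \ref{energy} for $\phi=0$. For all large $k$,
\[
z(0)<s_k,\qquad W(0)<2M_k<G(\sigma_k+2\eta)<G(\bar s_k)\le2M_{k+1}.
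\]
As $W\ge G(z)$ and $z$ is continuous and unbounded, $W$ reaches all these levels. Let $t_{1k}$, $t_{2k}$, $t_{3k}$ be the first times at which $W$ equals $2M_k$, $G(\sigma_k+2\eta)$, $G(\bar s_k)$, respectively. Then
\begin{equation}\label{order}
t_{1k}<t_{2k}<t_{3k}\le t_{1,k+1}.
\end{equation}
On $[0,t_{3k}]$ we have $z\le\bar s_k$. Otherwise $z$ would take a value in $(\bar s_k,s_k+\pi)$, and at that time $W\ge G(z)>G(\bar s_k)$. By \eqref{cbounds} we obtain, on $[0,t_{3k}]$ and for large $k$,
\begin{equation}\label{small}
c^2\le KM_k,\qquad\text{and}\qquad(1+c)|g(z)|\le KM_k\ \text{ whenever }z\le\sigma_k .
\end{equation}

\emph{Step 2: an upper bound for $q(t_{2k})$.} Let $t_k'$ be the last time in $[t_{2k},t_{3k}]$ at which $W=G(\sigma_k+2\eta)$. On $[t_k',t_{3k}]$ the equation $G(Z)=W$ defines a function $Z$ with values in $[\sigma_k+2\eta,\bar s_k]$. It is absolutely continuous by \eqref{glow}. Moreover $z\le Z$, because $z\le\bar s_k$ and $G(z)\le G(Z)$. Lemma \ref{energy} with $\phi=0$ yields
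\[
g(Z)\dot Z\le\big[(1-c/\lambda)g(z)+Kc^2\big]\dot q .
\]
If $z\ge s_k$, then $0\le g(z)\le g(Z)$, and the first term in the bracket is at most $\rho_0g(Z)$. If $z<s_k$, that term is at most $KM_k$ by \eqref{small}. Since $g(Z)\ge R_kM_k$, for large $k$ we get
\[
\dot Z\le(\rho_0+K/R_k)\dot q\le\rho\dot q .
\]
The net increase of $Z$ on $[t_k',t_{3k}]$ is $l_k:=\bar s_k-\sigma_k-2\eta\ge1/4$. Using $q(t_{3k})\le\bar s_k$ and \eqref{rho}, we conclude that
\begin{equation}\label{lagq}
q(t_{2k})\le q(t_k')\le\bar s_k-\frac{l_k}{\rho}=\sigma_k+2\eta-l_k\Big(\frac1\rho-1\Big)\le\sigma_k-\eta .
\end{equation}

\emph{Step 3: a lower bound for $q(t_{2k})-q(t_{1k})$.} We apply Lemma \ref{energy} again, now with
\[
\phi(y):=\frac{2\lambda y^3}{2\eta+y^2}.
\]
This function is independent of $k$ and satisfies
\begin{gather*}
|\phi(y)|\le2\lambda|y|,\qquad 0\le\phi'(y)\le\min\{6\lambda,\,3\lambda y^2/\eta\},\\
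y\phi(y)\ge\lambda y^2\quad\text{if }y^2\ge2\eta .
\end{gather*}
Let $t\in[t_{1k},t_{2k}]$. If $z\ge\sigma_k$, then $g(z)\ge0$ and, by \eqref{lagq}, $y^2=2(z-q)\ge2\eta$. The middle term on the right of \eqref{Wdot} is then nonpositive. If $z<\sigma_k$, that term is at most $KM_ky^2$ by \eqref{small}. In both cases
\begin{equation}\label{gronwall}
\dot W_\phi\le K(X^2+M_k)\dot q .
\end{equation}
Put $Q:=G(z)+m/(2\nu_0)+3M_k$. Then $Q\ge M_k$ by \eqref{glow}, and
\[
Y:=W_\phi+3M_k=\tfrac12X^2+Q,\qquad W+3M_k=\tfrac12x^2+Q .
\]
Thus \eqref{gronwall} gives $\dot Y\le KY\dot q$. For large $k$ we also have $\phi(y)^2\le8\lambda^2\bar s_k\le M_k\le Q$. Hence $X^2/2\le x^2+Q$ and $x^2/2\le X^2+Q$, that is,
\[
\tfrac12(W+3M_k)\le Y\le2(W+3M_k).
\]
In particular $Y(t_{1k})\le10M_k$, while $Y(t_{2k})\ge\eta R_kM_k/2$ by \eqref{Glow}. Integration of $\dot Y/Y\le K\dot q$ leads to
\begin{equation}\label{cost}
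q(t_{2k})-q(t_{1k})\ge\frac1K\log\frac{\eta R_k}{20}\longrightarrow\infty\qquad(k\to\infty).
\end{equation}

\emph{Step 4: contradiction.} By \eqref{order}, the intervals $[t_{1k},t_{2k}]$ are disjoint and occur in increasing order. Summing \eqref{cost} shows that $q(t_{2k})/k\to\infty$. But $q(t_{2k})\le\bar s_k=2\pi k+O(1)$. Therefore $z$ is bounded.

\emph{Step 5: convergence.} Boundedness of $z$ means that $y\in\mathcal L_\infty\cap\mathcal L_2$ on $[0,T)$, and it implies that $c$ and $g(z)$ are bounded. By \eqref{chi}, the signals $\chi$ and $e$ belong to $\mathcal L_\infty\cap\mathcal L_2$. So does $x$, by \eqref{normal} and $\nu\ge\nu_0$. The whole state is bounded, and hence $T=\infty$. The derivatives of $y,x,\chi$ are bounded, so these signals tend to zero by Barbalat's lemma. The same follows for $u$, $\xi$ and $u_{nom}$, and $z$ tends to $\lim_{t\to\infty}q(t)$.
\end{proof}

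Because $\mu$ and $d$ may vary with time, the theorem also covers a lag at the plant output.

\begin{corollary}\label{sensor}
Apply \eqref{PI}, with any $\lambda>0$, to
\[
\dot w=f(w)+bu_{nom},\qquad\epsilon\dot y=w-y,
\]
where $b\ne0$, $\epsilon>0$, and $f$ is continuous and lies in the sector $[\alpha_1,\alpha_2]$. Let $\kappa(z)=\beta(z)\cos(z)$ with $\beta\in\mathcal K_\infty$. If \eqref{new} holds, then all solutions are bounded and $w$, $y$, $u_{nom}$ tend to zero.
\end{corollary}
\begin{proof}
Along a solution write $f(w(t))=a(t)w(t)$, with $a$ measurable and $\alpha_1\le a\le\alpha_2$. Put $u:=\dot y$. Then $w=y+\epsilon u$ and
\[
\dot u=-\big(1/\epsilon-a(t)\big)u+(b/\epsilon)u_{nom}+(a(t)/\epsilon)y .
\]
This is \eqref{sys} for the plant $\dot y=u$, with $\inf\mu\ge1/\epsilon-\alpha_2>0$. Theorem \ref{T1} applies.
\end{proof}

\begin{remark}
For this configuration, \cite[Theorem 1]{Psensor} admits any NF, but requires $\epsilon\lambda<1$, $\epsilon(\lambda+\alpha_2)<1$ and an upper bound on $\alpha_2-\alpha_1$. For our smaller class of gains, Corollary \ref{sensor} replaces all three requirements by $\epsilon\alpha_2<1$.
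\end{remark}

\section{Nonlinear PI control: limits of robustness}
\label{limits}
The obstructions to weakening \eqref{new} already appear for the linear system
\begin{equation}\label{lin}
\dot y=\alpha y+bu,\qquad\epsilon\dot u=u_{nom}-u\qquad(b\ne0,\ \epsilon>0).
\end{equation}
Unboundedness below refers to the maximal interval of existence.

\begin{theorem}\label{T2}
Consider the closed loop \eqref{PI}, \eqref{lin} with $\lambda>0$ and $\kappa\in C^1$.
\begin{description}
\item[(a)] If $\epsilon\alpha\ge1$, then $z$ is unbounded for almost every $(y(0),u(0))$.
\item[(b)] Let $\kappa(z)=\beta(z)\cos(z)$, where $\beta\in\mathcal K_\infty\cap C^1$ and
\[
\limsup_{z\to\infty}\beta'(z)/\beta(z)<\infty .
\]
There is $\delta_0>0$, depending only on $\beta$ and $\lambda$, with the following property. Whenever $\alpha\ge0$ and $0<1/\epsilon-\alpha<\delta_0$, there is $U>0$ such that $(y,u)$ is unbounded for almost every initial condition with $|y(0)|\le1$ and $|u(0)|\ge U$.
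\end{description}
\end{theorem}
\begin{proof}
In this proof we put $\delta:=1/\epsilon-\alpha$ and redefine $g:=-(\alpha+b\kappa)/\epsilon$ and $G(\zeta):=\int_0^\zeta g$. The closed loop becomes
\begin{equation}\label{osc}
\ddot y+\delta\dot y+g(z)y=0,\qquad\dot q=\lambda y^2 .
\end{equation}
After a $C^1$ extension of $\kappa$ to $\mathbb R$, this defines a local $C^1$ flow $\Phi_t$ in the variables $(y,\dot y,q)\in\mathbb R^3$. Its equilibria form the $q$-axis. We use two observations.

First, if $z$ is bounded, then $y,u_{nom}\in\mathcal L_\infty\cap\mathcal L_2$, and so $u\in\mathcal L_\infty\cap\mathcal L_2$ by \eqref{lin}. As in Step 5 above, the solution is global and converges to an equilibrium $(0,0,q_\infty)$.

Second, a forward invariant null set in $\mathbb R^3$ meets the plane $q=0$ in a planar null set. Indeed, $(t,y_0,\dot y_0)\mapsto\Phi_t(y_0,\dot y_0,0)$ is a local $C^1$ diffeomorphism near $t=0$ when $y_0\ne0$, and Fubini's theorem applies. Note that $(y,u)\mapsto(y,\dot y)$ is linear and invertible.

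\emph{Part (a).} By these observations, it suffices to show that the points whose orbits converge to an equilibrium form a null set in $\mathbb R^3$. If they do not, Egorov's theorem gives a set $S$ of positive measure on which the limits are bounded and the convergence is uniform. The sets $\Phi_t(S)$ then lie in shrinking neighborhoods of a bounded segment, so their volume tends to zero. This is impossible, because the Jacobian determinant of $\Phi_t$ is $\exp(-\delta t)\ge1$.

\emph{Part (b).} Choose $L>0$ with $\beta'\le L\beta$ for large arguments, and $r\in(0,1/2]$ with
\begin{equation}\label{r}
L\tan r<1,\qquad6r^2\exp\big(L(\pi+1)\big)\le1 .
\end{equation}
Set $\Lambda:=2(L+1)/\sin r$ and $\delta_0:=\lambda r\exp(-\pi\Lambda)$. Let $\alpha\ge0$ and $0<\delta<\delta_0$, and put $\rho:=1-\delta/\lambda\in(0,1)$. With $\gamma:=|b|/\epsilon$ and $s_k$ defined as before for $h=1/\epsilon$,
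\[
g(s_k+\theta)=\gamma\beta(s_k+\theta)\sin\theta-\alpha/\epsilon .
\]
Define $P(\zeta):=G(\zeta)+\lambda(\lambda-\delta)\zeta$ and
\begin{gather*}
x:=\dot y+\delta y,\qquad v:=\dot y+\lambda y,\\
V:=\tfrac12x^2+G(z),\qquad E:=\tfrac12v^2+P(z).
\end{gather*}
From $\dot x=-g(z)y$, $\dot v=(\lambda-\delta)v-P'(z)y$ and $\dot z=yv$ we get
\begin{equation}\label{VE}
\dot V=\rho g(z)\dot q,\qquad\dot E=(\lambda-\delta)v^2\ge0 .
\end{equation}
Integrating $P'$ over $[s_k-\pi,s_k]$ also gives
\begin{equation}\label{drop}
P(s_k-\pi)-P(s_k)\ge2\gamma\beta(s_k-\pi)-\pi\lambda^2 .
\end{equation}

\emph{Claim. If $U$ is large enough, $|y(0)|\le1$, $|u(0)|\ge U$ and $z$ is bounded, then $g(q_\infty)<0$.}

Suppose instead that $g(q_\infty)\ge0$. The function $E$ increases to $P(q_\infty)$, and $E(0)\to\infty$ uniformly as $U\to\infty$. We may therefore take $q_\infty$ to be as large as needed. Since $\alpha\ge0$, we have $q_\infty\in[s,s+\pi]$ for some large $s=s_k$.

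By uniqueness of solutions, $y$ does not vanish identically on any half-line. Neither does $v$, since otherwise $z=q_\infty$ and $P'(q_\infty)y=0$ there, with $P'(q_\infty)>0$. Hence $P(z(t))\le E(t)<P(q_\infty)$ for all $t$. As $z(0)\le1/2<q_\infty$, it follows that $z(t)<q_\infty$ for all $t$.

We shall find a time $t_0$ such that
\begin{equation}\label{t0}
z(t_0)>s-\pi,\qquad E(t_0)\le P(s)+6r^2\gamma\beta(s+1)+2\lambda^2 .
\end{equation}
For $\zeta\in[s,s+2r]$ we have
\begin{equation}\label{near}
g(\zeta)\le\gamma\beta(s+1)(\zeta-s),\qquad P(\zeta)\le P(s)+2r^2\gamma\beta(s+1)+\lambda^2 .
\end{equation}
If $q_\infty\le s+r$, then \eqref{t0} holds for every large $t_0$, because $E\le P(q_\infty)$.

Now let $q_\infty>s+r$, and choose $t_0$ with $q(t_0)=s+r$. On $[s+r,s+\pi-r]$ we have $g\ge\frac12\gamma\beta\sin r$ and $g'\le(L+1)\gamma\beta$, since $s$ is large. On $[s+\pi-r,s+\pi]$ we have $g'\le\gamma\beta(L\sin r-\cos r)<0$. Together with $g(q_\infty)\ge0$, these bounds give
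\[
g>0\quad\text{and}\quad g'/g\le\Lambda\qquad\text{on }[s+r,q_\infty).
\]
For $t\ge t_0$ the signal $z$ stays in this interval, so \eqref{VE} yields $G(z)\le V<G(q_\infty)$. Define $Z\in[z,q_\infty)$ by $G(Z)=V$, and put $H:=Z-q$. Then $0\le Z-z\le H$, and $H\to0$ as $t\to\infty$. Moreover,
\[
\dot H=\Big[\rho\frac{g(z)}{g(Z)}-1\Big]\dot q\ge\big[\rho\exp(-\Lambda H)-1\big]\dot q\ge-(1-\rho+\Lambda H)\dot q .
\]
Thus $[H+(1-\rho)/\Lambda]\exp(\Lambda q)$ is nondecreasing, and so
\[
H(t_0)\le\frac{\delta}{\lambda\Lambda}\exp(\pi\Lambda)\le r .
\]
At time $t_0$ we therefore have $s+r\le z\le Z\le s+2r$ and $y^2\le2r\le1$. By \eqref{near}, $x^2/2=G(Z)-G(z)\le2r^2\gamma\beta(s+1)$. Consequently
\[
\tfrac12v^2\le x^2+\lambda^2y^2\le4r^2\gamma\beta(s+1)+\lambda^2 .
\]
Adding the bound for $P(z)$ from \eqref{near} proves \eqref{t0}.

The signal $z$ passed through $s-\pi$ before $t_0$, so $E(t_0)\ge P(s-\pi)$. By \eqref{r}, $6r^2\beta(s+1)\le\beta(s-\pi)$. Now \eqref{drop} and \eqref{t0} give $\gamma\beta(s-\pi)\le(\pi+2)\lambda^2$, which is false for large $s$. The Claim is proved.

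It remains to discard the solutions that converge to an equilibrium with $g(q_\infty)<0$. We follow the usual argument for nonisolated saddles (see \cite{PP}). The linearization of \eqref{osc} at such a point has a positive eigenvalue. By the center-stable manifold theorem \cite[Theorem III.7]{Shub} for the local $C^1$ diffeomorphism $\Phi_1$, the point has an open neighborhood with this property: all points whose forward iterates remain in it lie on an embedded $C^1$ disc of dimension at most two. Countably many such neighborhoods cover these equilibria. A solution converging to one of them thus starts in the preimage of one of countably many discs under some $\Phi_j$, $j\in\mathbb N$. Each such preimage is a null set.

By the Claim and the two observations, $z$ is unbounded for almost every initial condition in the stated set. For such a solution and large $k$, the signal $z$ first reaches $s_k$ after passing through $s_k-\pi$. At that time $v^2/2\ge P(s_k-\pi)-P(s_k)$, which tends to infinity by \eqref{drop}. Since $v=bu+(\alpha+\lambda)y$, the pair $(y,u)$ is unbounded.
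\end{proof}

The two theorems give an exact criterion for amplitudes of regular growth.

\begin{corollary}\label{iff}
Fix $\epsilon,\lambda>0$. Let $\kappa(z)=\beta(z)\cos(z)$, where $\beta\in\mathcal K_\infty\cap C^1$ and $\ell:=\lim_{z\to\infty}\beta'(z)/\beta(z)$ exists in $[0,\infty]$. Controller \eqref{PI} achieves global boundedness and regulation of \eqref{lag} for every $b\ne0$ and every continuous sector-bounded $f$ with $\epsilon\alpha_2<1$ if and only if $\ell=\infty$.
\end{corollary}
\begin{proof}
If $\ell=\infty$, then $\beta(z+1)/\beta(z)\to\infty$ and Theorem \ref{T1} applies. If $\ell<\infty$, use Theorem \ref{T2}(b) with $\alpha\ge0$ slightly smaller than $1/\epsilon$.
\end{proof}

\section{Examples}
The conclusions in this section follow from the theorems; no simulations are used. Let $\kappa_1(z):=[\exp(z^2/10)-1]\cos(z)$, the gain of the nonlinear example in \cite{Pact}.

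\subsection{Linear system}
Take the integrator, that is, \eqref{lin} with $\alpha=0$. The results of \cite{Pact} guarantee regulation for $\epsilon\lambda<1$, both with $\kappa_1$ and with the NF $z^2\cos(z)$. Outside this range the two gains behave differently. By Theorem \ref{T1}, $\kappa_1$ gives regulation for all $\epsilon,\lambda>0$. By Theorem \ref{T2}(b), for each $\lambda$ the gain $z^2\cos(z)$ produces unbounded solutions when $\epsilon$ is large enough. The same happens with $[\exp(Nz)-1]\cos(z)$ for any fixed $N>0$.

\subsection{Nonlinear system}
The nonlinear example of \cite{Pact} has $f(y)=3[1+2\sin(\exp(y))]y$, $\alpha_2=9$ and $\epsilon=0.1$. Condition \eqref{old1} then requires $\lambda<1$. Theorem \ref{T1} shows that $\kappa_1$ works for every $\lambda>0$ and every $\epsilon<1/9$. This remains true for $f(y)-y^3$, which lies in no finite sector: take $\Theta(z)=9+2z$ and use Remark \ref{R1}.

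The lag may also be replaced by an actuator with transfer function $40(s+2)/[(s+4)(s+20)]$. It has the realization
\[
\dot u=-22u+40u_{nom}-36\xi,\qquad\dot\xi=-2\xi+u,
\]
and condition (i) holds because $22>9$.

\section{Conclusions}
With a gain $\beta(z)\cos(z)$ such that $\beta\in\mathcal K_\infty$ and $\beta(z+1)/\beta(z)\to\infty$, the nonlinear PI controller regulates a sector-bounded plant through any ignored lag with $\epsilon\alpha_2<1$, whatever the integral weight. No $C^1$ gain can improve this bound, and $C^1$ amplitudes whose logarithmic derivative stays bounded at infinity do not attain it. We have not characterized the admissible amplitudes for which $\beta'/\beta$ has no limit.

\begin{thebibliography}{99}
\bibitem{Nussbaum} Nussbaum RD. Some remarks on a conjecture in parameter adaptive control. \emph{Syst. Control Lett.} 1983; 3: 243--246.

\bibitem{GS} Georgiou TT, Smith MC. Robustness analysis of nonlinear feedback systems: an input-output approach. \emph{IEEE Trans. Autom. Control} 1997; 42: 1200--1221.

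\bibitem{Ortega} Ortega R, Astolfi A, Barabanov NE. Nonlinear PI control of uncertain systems: an alternative to parameter adaptation. \emph{Syst. Control Lett.} 2002; 47: 259--278.

\bibitem{AKO} Astolfi A, Karagiannis D, Ortega R. \emph{Nonlinear and Adaptive Control with Applications}. Springer, 2008.

\bibitem{Psensor} Psillakis HE. An extension of the Georgiou-Smith example: boundedness and attractivity in the presence of unmodelled dynamics via nonlinear PI control. arXiv:1407.7213, 2014.

\bibitem{Pact} Psillakis HE. Robustness of the nonlinear PI control method to ignored actuator dynamics. arXiv:1408.3229, 2014.

\bibitem{Chen} Chen Z. Nussbaum functions in adaptive control with time-varying unknown control coefficients. \emph{Automatica} 2019; 102: 72--79.

\bibitem{Morse} Morse AS. A three-dimensional universal controller for the adaptive stabilization of any strictly proper minimum-phase system with relative degree not exceeding two. \emph{IEEE Trans. Autom. Control} 1985; 30: 1188--1191.

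\bibitem{IT} Ilchmann A, Townley S. Simple adaptive stabilization of high-gain stabilizable systems. \emph{Syst. Control Lett.} 1993; 20: 189--198.

\bibitem{PP} Panageas I, Piliouras G. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. \emph{Proc. Innovations in Theoretical Computer Science}, 2017.

\bibitem{Shub} Shub M. \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\end{thebibliography}

\end{document}
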